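# Learning Two Hidden Unit Nets from Examples with Massart Noise

Claude

*Autonomous unpublished manuscript*

Let $F_0$ be the class of intersections of two open half spaces whose boundaries contain the origin. Baum (1990) showed that $F_0$ can be learned in polynomial time from correctly labeled examples whenever their distribution satisfies $D(x)=D(-x)$. We extend this theorem to Massart noise, in which the label of each $x$ is flipped with an adversarially chosen probability $\eta(x)\le\eta<1/2$. For every such distribution and every such noise function, we obtain error $3\eta/2+\epsilon$ in quasipolynomial time. For any fixed $c>0$ and $\eta\le n^{-c}$, essentially the same error is obtained in polynomial time. If $\eta(x)=\eta(-x)$, we obtain error $\eta+\epsilon$ in polynomial time for all $\eta<1/2$. No margin, tail, or density condition is needed. The quasipolynomial algorithm also tolerates bounded violations of the symmetry and allows one hidden unit a positive bias.

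## 1 Introduction

A single threshold unit can be trained in polynomial time even when its teacher is unreliable. Blum et al. (1998) proved this for labels flipped at a constant rate. Diakonikolas, Gouleakis, and Tzamos (2019) proved it for the noise model of Massart and Nédélec (2006), where the rate varies arbitrarily from point to point below a bound $\eta$ (see also Chen et al. 2020; Diakonikolas, Kane, and Tzamos 2021). Their hypothesis has error $\eta+\epsilon$. There is strong evidence that polynomial time cannot guarantee less (Diakonikolas and Kane 2022; Nasser and Tiegel 2022).

Much less is known for two hidden units, where the essential problem is to learn an intersection of two half spaces. Baum (1990) gave a polynomial time algorithm for zero thresholds and inversion symmetric distributions. Klivans, Long, and Tang (2009) showed that it also works for log-concave distributions of mean zero. For arbitrary distributions, Alman, Patel, and Servedio (2026) obtained time $2^{\tilde O(\sqrt n)}$, which Lu (2026) reduced to $2^{O(\sqrt n)}$. These four results assume correct labels.

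Algorithms that tolerate adversarial noise are known for Gaussian or log-concave inputs (Kane, Klivans, and Meka 2013; Diakonikolas, Kane, and Stewart 2018). On the Boolean cube there is a distribution independent one with running time $2^{O(n/\log\log n)}$ at fixed accuracy (arXiv:2612.42369). We know of no earlier algorithm that handles a constant level of Massart noise under all symmetric distributions in time $2^{o(\sqrt n)}$.

The difficulty can be seen in Baum's method, which has a linear stage and a quadratic stage. A constant noise rate can be handled by using the statistical query algorithm of Blum et al. (1998) in both, and we claim no novelty for that case. Under Massart noise, however, whichever stage runs first may pass a fraction of order $\eta$ of unsuitable points to the other. There they act as adversarial errors, and learning a half space to within a constant factor of the adversarial error rate is believed to be hard (Daniely 2016).

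Our model is as follows. Let $F$ consist of the functions on $\mathbb R^n$, $n\ge2$, of the form

$$f(x)=1\iff w_1\cdot x>0\ \text{ and }\ w_2\cdot x+\theta>0,\qquad\theta\ge0,$$

with $f(x)=0$ otherwise. Baum's class $F_0$ is the case $\theta=0$. For $K\ge1$, call $D$ *$K$-symmetric* if $D(x)\le K\,D(-x)$ for all $x$, and *symmetric* if this holds with $K=1$.

The learner sees independent pairs $(x,y)$. Here $x$ is drawn from $D$, and $y\in\{0,1\}$ differs from $f(x)$ with an unknown probability $\eta(x)\le\eta<1/2$. The error of a hypothesis is $\operatorname{err}(h)=\Pr[h(x)\ne y]$. Its disagreement with $f$ is at most $\operatorname{err}(h)/(1-\eta)$. We prove the following, where $\alpha>0$ is any constant.

| Target | Distribution | Noise | Error | Time |
|---|---|---|---|---|
| $F$ | $K$-symmetric | Massart | $\left(K+\frac1{K+1}\right)\eta+\epsilon$ | $(2K/\epsilon)^{O(\log^2n)}$ |
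| $F_0$ | symmetric | Massart | $\left(\frac32+\alpha\right)\eta+\epsilon$ | $n^{O(1+\log n/\log(1/\eta))}\operatorname{poly}(1/\epsilon)$ |
| $F_0$ | symmetric | Massart, $\eta(x)=\eta(-x)$ | $\eta+\epsilon$ | $\operatorname{poly}(n,1/\epsilon)$ |

At $\eta=0$, either of the last two rows gives Baum's theorem. The last row also contains the distribution independent Massart theorem for one half space. To see this, homogenize that problem and replace each example $(x,y)$ by $(-x,1-y)$ with probability $1/2$.

Alman, Patel, and Servedio look for a region that lies almost entirely on one side of a hidden hyperplane, and this search is what costs $2^{\tilde O(\sqrt n)}$. We ask only for regions whose *average label* could have come from one side. Section 2 shows that almost all of the distribution can be divided into such regions in quasipolynomial time, for all hyperplanes at once. Section 3 shows that this suffices when the labels of $x$ and $-x$ are considered together.

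Several ingredients are borrowed. The use of the product of the two linear forms is Baum's. The change of coordinates is due to Forster (2002). Our weight polynomials are adapted from Newman (1964), whose construction was applied to intersections by Beigel, Reingold, and Spielman (1995) and, under a margin assumption, by Klivans and Servedio (2008). The splitting and merging of regions follows Mansour and McAllester (2002) and the multicalibration method of Hébert-Johnson et al. (2018).

## 2 Preparatory Remarks on Half Spaces

Coordinates of examples are rational numbers of at most $B$ bits. The weights of the target may be arbitrary reals. All algorithms succeed with probability $1-\delta$, and we omit from running times a factor polynomial in $B$ and $\log(1/\delta)$.

This section concerns an arbitrary random pair $(z,Y)$, where $z\in\mathbb Q^N$ is nonzero and $Y$ is one of the four coordinate vectors of $\mathbb R^4$. Write

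$$m(z)=E[Y\mid z],\qquad \mu=EY,\qquad \sigma=\frac1{16N}.$$

We rely on the following result.

**Theorem 1** (Diakonikolas, Tzamos, and Kane 2023, Proposition 7.1). *A randomized polynomial time algorithm, given a finite multiset $S$ of nonzero vectors in $\mathbb Q^N$, finds with high probability a subspace $V$ of dimension $r\ge1$ and a linear isomorphism $A:V\to\mathbb R^r$, both given by rational matrices, with the following properties. At least $r|S|/N$ members of $S$ lie in $V$. For every unit vector $e$, the average of $(e\cdot Az)^2/\|Az\|^2$ over these members is at least $1/(2r)$.*

The conclusion can be checked exactly, so repetition makes failure as unlikely as we wish.

Apply the theorem to a sample of $z$. Extended by zero outside $V$, the function $(e\cdot Az)^2/\|Az\|^2$ takes values in $[0,1]$ and has sample mean at least $1/(2N)$. Its superlevel sets are intersections of a subspace with a quadratic threshold set, and these form a class of VC dimension $O(N^2)$. By uniform convergence (Vapnik and Chervonenkis 1971), a sample of polynomial size ensures that its true mean is at least $1/(4N)$ for every $e$.

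For nonzero $z\in V$, let $\phi(z)$ be $Az$ divided by the least power of two that is at least $\|Az\|$. Put $\phi(z)=0$ elsewhere. Then

$$\|\phi(z)\|\le1,\qquad E(e\cdot\phi(z))^2\ge\sigma\quad\text{for all unit vectors }e.$$

We call $\phi$ a *frame* for the distribution.

Say that the distribution of $(z,Y)$ is *$(d,\gamma)$-regular* if for every linear form $\ell$ there is a function $t=t(z)$ such that

$$|t|\le1,\qquad Et^2\ge\sigma,\qquad \big\|E[t^j(m-\mu)]\big\|_1\le\gamma\quad(1\le j\le d),$$

and one of the following holds:

- (i) $t\ell>0$ wherever $t\ne0$;
- (ii) $\ell=0$ wherever $t\ne0$.

We call $t$ a *witness* for $\ell$.

**Theorem 2.** *In time polynomial in $(N+1)^d$, $1/\gamma$, and $1/\epsilon$, one can compute from examples a partition of $\mathbb Q^N$ such that the cells whose conditional distributions are not $(d,\gamma)$-regular have total probability at most $\epsilon$. The number of cells, and the time needed to locate a point, obey the same bound.*

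**Proof.** Put $J=\lceil12N^{d/2}/\gamma\rceil$ and $\beta=1/J$. Let $\rho$ be the largest reciprocal of an integer with $160\rho^2\le\beta^2\epsilon$, and put $M=(1+1/\rho)^4$.

Consider a cell $C$ with mean label $\mu_C$ and frame $\phi$. A *test* is an event $T=\{\chi(\phi(z))\ge j/J\}$, where $\chi$ is a monomial of degree at most $d$ and $j$ is an integer with $-J<j\le J$. Its *score* is $\|E[1_T(Y-\mu_C)\mid C]\|_\infty$.

Start with one cell and repeat the following steps, using fresh examples for each estimate.

1. Estimate the probabilities of the cells. Select all those of probability at least $\epsilon/(4M)$ and none of probability below $\epsilon/(16M)$. For each selected cell, compute a frame for its conditional distribution and estimate all scores to within $\beta/4$. Mark the cell if some estimate is at least $3\beta/4$.
2. Estimate the total probability of the marked cells to within $\epsilon/4$. Halt if the estimate is at most $\epsilon/2$.
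3. Split each marked cell by a test that caused it to be marked.
4. Estimate the mean label of every resulting piece, including unsplit cells. Use enough examples to be accurate to within $\rho$ in each coordinate on all pieces of probability at least $\rho^2/(2M)$. Round the estimates down to multiples of $\rho$, assigning zero to pieces with no examples. Merge pieces whose rounded estimates agree.

Each round begins with at most $M$ cells and takes polynomial time.

To bound the number of rounds, consider $\Phi=\sum_C\Pr(C)\|\mu_C\|_2^2\in[0,1]$. Splitting $C$ by a test of score $c$ raises $\Phi$ by at least

$$\frac{\Pr(C)\,c^2}{\operatorname{Var}(1_T\mid C)}\ge4c^2\Pr(C).$$

In step 3 we have $c\ge\beta/2$, and the marked cells have probability at least $\epsilon/4$. So this step gains at least $\beta^2\epsilon/4$.

The loss in step 4 is the mean squared distance between the mean label of a piece and that of its merged cell. Since a mean minimizes squared distance, we may bound the loss using the rounded estimate in place of the merged mean. The accurately estimated pieces contribute at most $16\rho^2$, and the others at most $4\rho^2$. The loss is therefore at most $\beta^2\epsilon/8$, and there are at most $8/(\beta^2\epsilon)$ complete rounds. We divide the failure probability among the polynomially many estimates and frames. A point is located by following it through the rounds.

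At the end, the marked and unselected cells together have probability at most $\epsilon$. Condition on any other cell. All its scores are at most $\beta$. Each monomial $\chi(\phi)$ is within $\beta$ of

$$-1+\beta\sum_{-J<j\le J}1\{\chi(\phi)\ge j/J\},$$

so $\|E[\chi(\phi)(Y-\mu)]\|_\infty\le3\beta$.

Given $\ell$, choose a unit vector $e$ such that $\ell(z)$ is a positive multiple of $e\cdot Az$ on $V$. If $\ell$ vanishes on $V$, choose any unit vector. Then $t=e\cdot\phi$ satisfies (i) or (ii), respectively. For $j\le d$, the coefficients of $t^j$ as a polynomial in $\phi$ have absolute sum at most $N^{d/2}$. Hence $\|E[t^j(m-\mu)]\|_1\le12\beta N^{d/2}\le\gamma$. Q.E.D.

Let $\tau$ be the largest power of two with $\tau^2\le\sigma/2$. Then $\tau\le1/8$ and $1/\tau=O(\sqrt N)$. Since $Et^2\le\tau^2+\Pr[|t|\ge\tau]$, every witness satisfies

$$\Pr[|t|\ge\tau]\ge\tau^2.\tag{2.1}$$

Also, if $P$ is a polynomial of degree at most $d$ whose coefficients have absolute sum at most $2^d$, then

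$$\big\|E[P(t)(m-\mu)]\big\|_1\le2^d\gamma.\tag{2.2}$$

The next theorem says that the mean label of a regular distribution can be reproduced on one side of any hyperplane.

**Theorem 3.** *For $0<\xi\le1/2$ there are $d=O(\log(2N)\log(1/\xi))$ and $\gamma=(2N)^{-O(d)}$ with the following property. If $(z,Y)$ is $(d,\gamma)$-regular and $\ell$ is any linear form, then $\|\mu-\mu^*\|_1\le\xi$ for some convex combination $\mu^*$ of values $m(z)$, where either all the points $z$ used have $\ell(z)>0$ or all have $\ell(z)\le0$.*

**Proof.** Let $k$ be the least integer with $9^k\ge16/\xi$, and define $s$ by $2^{-s}=\tau^2$. Put

$$R(u)=u^2\prod_{i=0}^{s}(u+2^{-i})^{2k},\qquad d=\deg R,\qquad\gamma=\frac{\xi\tau^{d+2}}{2^{d+2}}.$$

The polynomial $R$ is nonnegative, increases on $[0,1]$, and has coefficient sum at most $2^d$. For $u\ge0$ we have $R(-u)\le R(u)$, factor by factor.

If $\tau^2\le u\le1$, some $i\le s$ has $2^{-i}\le u\le2^{1-i}$. For this $i$ we have $|u-2^{-i}|\le(u+2^{-i})/3$, and therefore $R(-u)\le9^{-k}R(u)$. If $0\le u<\tau^2$, the factor $u^2$ and the factor with $i=s$ give

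$$R(-u)\le R(\tau^2)\le\tau^2(2\tau)^{2k}R(\tau)\le9^{-k}\tau^2R(\tau).$$

Let $t$ be a witness for $\ell$, and put $Z=ER(|t|)$. By (2.1), $Z\ge\tau^2R(\tau)\ge\tau^{d+2}$. The two estimates above thus give

$$ER(-|t|)\le2\cdot9^{-k}Z.$$

Choose $t'\in\{t,-t\}$ so that $E[R(t');\,t'>0]\ge Z/2$. Let $\mu^*$ be the average of $m$ with weight $R(t')1\{t'>0\}$. By (i) or (ii), this weight is supported in $\{\ell>0\}$ or in $\{\ell\le0\}$. Using (2.2) and $\|m-\mu\|_1\le2$, we obtain

$$\|\mu^*-\mu\|_1\le\frac{2^d\gamma+2\,ER(-|t|)}{Z/2}\le\frac\xi2+8\cdot9^{-k}\le\xi.$$

Q.E.D.

## 3 Learning from Noisy Examples

The origin is a negative point for every $f\in F$, so we label it $0$ and condition on $x\ne0$. If examples other than the origin have probability below $\epsilon$, the constant hypothesis $0$ already has error at most $\eta+\epsilon$. We may therefore assume $D(0)=0$.

We treat $\{x,-x\}$ as a single point, represented by the member $\hat x$ whose first nonzero coordinate is positive. Let $z$ list all monomials of degree at most two in $\hat x$, including the constant, so that $N=\binom{n+2}2$. Let $Y$ record which of the four outcomes

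$$(x,y)=(\hat x,1),\quad(\hat x,0),\quad(-\hat x,1),\quad(-\hat x,0)$$

occurred. Each example gives one observation of $(z,Y)$. We never need to see both members of a pair.

Let $\omega$ and $\omega'$ be the probabilities of $\hat x$ and $-\hat x$ given the pair. They sum to one and lie in $[1/(K+1),\,K/(K+1)]$. Let $\pi$ and $\pi'$ be the probabilities of the label $1$ at $\hat x$ and $-\hat x$. Then

$$m(z)=\big(\omega\pi,\ \omega(1-\pi),\ \omega'\pi',\ \omega'(1-\pi')\big).$$

At most one member of a pair is positive. Call the pair *mixed* if one is. There are three natural rules: label neither member positive, only $\hat x$, or only $-\hat x$. On a cell with mean label $a=(a_1,a_2,a_3,a_4)$, their errors are

$$e_0(a)=a_1+a_3,\qquad e_+(a)=a_2+a_3,\qquad e_-(a)=a_1+a_4.$$

Given parameters $d$, $\gamma$, and $\epsilon$, the algorithm proceeds as follows.

1. Convert examples $(x,y)$ into observations $(z,Y)$.
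2. Use Theorem 2 to find a partition whose irregular cells have probability at most $\epsilon/4$.
3. Draw a fresh sample, and assign to each cell the rule that makes the fewest mistakes there.
4. Output the hypothesis that locates the cell of $z$ and applies its rule to $x$.

With $M$ cells there are $3^M$ assignments. A sample of size $O((M+\log(1/\delta))/\epsilon^2)$ therefore makes step 3 optimal to within $\epsilon/4$. So if every regular cell has a rule of error at most $c$, the output has error at most $c+\epsilon/2$.

**Theorem 4.** *Let $f\in F$, let $D$ be $K$-symmetric, and let the labels have arbitrary Massart noise bounded by $\eta<1/2$. With $d$ and $\gamma$ chosen from $n$, $K$, and $\epsilon$, the algorithm runs in time $(2K/\epsilon)^{O(\log^2n)}$ and outputs $h$ with*

$$\operatorname{err}(h)\le\min\left\{\Big(K+\frac1{K+1}\Big)\eta,\ \ \frac12-\frac{1/2-\eta}{K+1}\right\}+\epsilon.$$

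*For symmetric $D$, the bound is $\min\{3\eta/2,\ 1/4+\eta/2\}+\epsilon$.*

**Proof.** Put $\xi=\epsilon/(4K+6)$, and take $d$ and $\gamma$ from Theorem 3. The running time follows from Theorem 2. Write $c_K=K+1/(K+1)$, and define

$$L(a)=a_1-\eta(a_1+a_2),\qquad L'(a)=a_3-\eta(a_3+a_4).$$

If $f(\hat x)=0$, then $L(m)\le0$. If $f(-\hat x)=0$, then $L'(m)\le0$. Also $e_0=\eta+L+L'$ on probability vectors. The functionals $L,L',e_0,e_+,e_-$ all have coefficients in $[-1,1]$.

We first show that every mixed pair satisfies

$$e_+(m)-(K+1)L'(m)\le c_K\eta.\tag{3.1}$$

The left side equals $\omega(1-\pi)+\omega'\big((K+1)\eta-K\pi'\big)$. If $\hat x$ is positive, then $\pi\ge1-\eta$, and this is at most $\eta(1+K\omega')\le c_K\eta$. If $-\hat x$ is positive, then $\pi'\ge1-\eta$, and it is at most

$$1-\omega'\big(K+1-(2K+1)\eta\big)\le\frac{2K+1}{K+1}\,\eta\le c_K\eta.$$

Here we used $\eta<1/2$ and $\omega'\ge1/(K+1)$. This proves (3.1).

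Now fix a regular cell with mean label $\mu$, and apply Theorem 3 to $\ell=w_1\cdot\hat x$. Where $\ell>0$ the point $-\hat x$ is negative, and where $\ell\le0$ the point $\hat x$ is negative. Thus $L'(\mu)\le\xi$ or $L(\mu)\le\xi$. We treat the case

$$L'(\mu)\le\xi.\tag{3.2}$$

The other follows by exchanging $\hat x$ and $-\hat x$ in (3.1) and in the rest of the argument.

Apply Theorem 3 again, now to

$$G=(w_1\cdot\hat x)(w_2\cdot\hat x+\theta),$$

which is a linear form in $z$. Where $G\le0$ the point $\hat x$ is negative. If the theorem supplies this side, then $L(\mu)\le\xi$, and so $e_0(\mu)\le\eta+2\xi$.

Where $G>0$ the pair is mixed. This is clear if both factors are positive. If both are negative, then $w_1\cdot(-\hat x)>0$ and $w_2\cdot(-\hat x)+\theta>2\theta\ge0$, so $-\hat x$ is positive. If the theorem supplies this side, (3.1) holds at $\mu^*$. With (3.2), this gives

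$$e_+(\mu)\le c_K\eta+(K+2)\xi+(K+1)L'(\mu)\le c_K\eta+(2K+3)\xi.$$

In either event, some rule has error at most $c_K\eta+\epsilon/2$.

For the second bound, (3.2) and $\mu_3+\mu_4\ge1/(K+1)$ give

$$\frac{e_0(\mu)+e_+(\mu)}2=\frac12-\Big(\frac12-\eta\Big)(\mu_3+\mu_4)+L'(\mu)\le\frac12-\frac{1/2-\eta}{K+1}+\xi.$$

Q.E.D.

The two applications of Theorem 3 may place their weight on entirely different points. They are connected only through the common mean $\mu$. For this reason we never need points that are far from both hyperplanes at once.

## 4 Learning in Polynomial Time

In Baum's setting, the same algorithm often succeeds with a much smaller degree $d$.

**Theorem 5.** *Let $f\in F_0$ and let $D$ be symmetric.*

*(a) If $\eta(x)=\eta(-x)$ for all $x$, then error $\eta+\epsilon$ can be achieved in time $\operatorname{poly}(n,1/\epsilon)$.*

*(b) Fix $0<\alpha\le1/2$. For arbitrary Massart noise with a known bound $\eta$, error $(3/2+\alpha)\eta+\epsilon$ can be achieved in time $n^{O(1+\log n/\log(1/\eta))}\operatorname{poly}(1/\epsilon)$. This is polynomial whenever $\eta\le n^{-c}$ for a fixed $c>0$.*

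**Proof.** Here $\omega=\omega'=1/2$, so $\pi=2m_1$ and $\pi'=2m_3$. Fix a regular cell with $d\ge2$, and let $\bar\pi,\bar\pi'$ be the means of $\pi,\pi'$ on it. The three rules have errors

$$e_0=\frac{\bar\pi+\bar\pi'}2,\qquad e_\pm=\frac{1\mp(\bar\pi-\bar\pi')}2.$$

A pair is mixed exactly when $G=(w_1\cdot\hat x)(w_2\cdot\hat x)>0$. On unmixed pairs, $\pi+\pi'\le2\eta$. On mixed pairs, $\pi+\pi'\ge c_0$, where $c_0=1$ in part (a) and $c_0=1-\eta$ in part (b).

We claim that if $2\gamma<\xi\sigma$, then

$$\bar\pi+\bar\pi'<2\eta+\xi\qquad\text{or}\qquad\bar\pi+\bar\pi'>c_0-\xi.\tag{4.1}$$

Otherwise $g=\pi+\pi'-\bar\pi-\bar\pi'$ is at least $\xi$ where $G>0$ and at most $-\xi$ elsewhere. A witness $t$ for $G$ then has $E[tg]\ge\xi\sigma$ in case (i), and $E[t^2g]\le-\xi\sigma$ in case (ii). Regularity bounds both expectations by $2\gamma$ in absolute value, which proves the claim.

The first alternative in (4.1) gives $e_0<\eta+\xi/2$. It remains to treat the second.

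*Part (a).* We may assume $\eta\le1/2-\epsilon$, since $e_++e_-=1$. Take $d=2$, $\xi=\epsilon^2\sigma/2$, and $\gamma=\xi\sigma/4$.

On mixed pairs $\pi+\pi'$ equals $1$. The second alternative therefore shows that unmixed pairs have probability

$$\nu\le\frac{\xi}{1-2\eta}\le\frac{\epsilon\sigma}4.$$

Let $t$ be a witness for $w_1\cdot\hat x$. Case (ii) would give $Et^2\le\nu<\sigma$, so case (i) holds.

Suppose $|\bar\pi-\bar\pi'|\le1-2\eta-2\epsilon$, and put $g=(\pi-\pi')-(\bar\pi-\bar\pi')$. On mixed pairs, $\pi-\pi'$ has the sign of $w_1\cdot\hat x$ and absolute value at least $1-2\eta$. Hence $tg\ge2\epsilon|t|$ there. Elsewhere $|tg|\le2$, so

$$E[tg]\ge2\epsilon(\sigma-\nu)-2\nu\ge\epsilon\sigma>2\gamma.$$

This contradicts regularity. Thus $\min(e_+,e_-)<\eta+\epsilon$, and rescaling $\epsilon$ proves (a).

*Part (b).* Replace $\eta$ by $\max\{\eta,\epsilon/(2n)\}$. It then suffices to obtain error $(3/2+\alpha)\eta$ in time $n^{O(1+\log n/\log(1/\eta))}\eta^{-O(1)}$. Put $\eta_0=(\alpha/88)^2$. If $\eta\ge\eta_0$, use Theorem 4 with accuracy $\alpha\eta_0$. Assume from now on that $\eta<\eta_0$, so that $\sqrt\eta<1/48$.

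Let $\lambda=\lceil\eta^{-1/2}\rceil$, and let $s$ be the least integer with $\lambda^{-2s}\le\tau^2/2$. Put

$$R(u)=u^2\prod_{i=0}^s(u+\lambda^{-2i})^2,\qquad d=2s+4,\qquad\xi=\eta^2,\qquad\gamma=\frac{\eta^2\tau^{d+2}}{2^{d+1}}.$$

Then $d=O(1+\log n/\log(1/\eta))$, and Theorem 2 gives the required running time.

Let $Q$ and $P$ be the even and odd parts of $R$. Both have nonnegative coefficients, $P(u)$ has the sign of $u$, and $|P|\le Q$. Every $u\in[\lambda^{-2s},1]$ is within a factor $\lambda$ of some $\lambda^{-2i}$ with $i\le s$. For such $u$,

$$\frac{R(-u)}{R(u)}\le\Big(\frac{\lambda-1}{\lambda+1}\Big)^2,\qquad\text{so}\qquad\frac{P(u)}{Q(u)}\ge\frac{2\lambda}{\lambda^2+1}\ge\frac1\lambda.$$

For $0\le u<\lambda^{-2s}$ we have $Q(u)\le\tau^2Q(\tau)/4$, because $Q(u)/u^2$ is increasing.

Let $t$ be a witness for $w_1\cdot\hat x$, and put $Z=EQ(t)$. By (2.1), $Z\ge\tau^2Q(\tau)\ge\tau^{d+2}$. Consequently

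$$\kappa:=\frac{E|P(t)|}Z\ge\frac3{4\lambda}\ge\frac38\sqrt\eta.$$

By (2.2),

$$\big|E[Q(t)(\pi+\pi'-\bar\pi-\bar\pi')]\big|\le\eta^2Z,\qquad\big|E[P(t)(\bar\pi'-\pi')]\big|\le\eta^2Z.\tag{4.2}$$

Let $\nu=E[Q(t);\text{ unmixed}]/Z$. On mixed pairs $\pi+\pi'\le1+\eta$. The second alternative of (4.1) and the first inequality of (4.2) therefore give

$$1+\eta-\nu(1-\eta)\ge1-\eta-2\eta^2,$$

and hence $\nu\le3\eta$. Case (ii) would force $\nu=1$, so case (i) holds.

By exchanging the two members of every pair if necessary, assume $\bar\pi'\le\bar\pi$. Then $\bar\pi'\le(1+\eta)/2$. Suppose that $\Delta=\bar\pi'-\eta$ is positive. We bound $P(t)(\bar\pi'-\pi')$ from below.

- If $\hat x$ is positive, it is at least $\Delta|P(t)|$.
- If $-\hat x$ is positive, it is at least $(1-\eta-\bar\pi')|P(t)|\ge\Delta|P(t)|/2$.
- If the pair is unmixed, it is at least $-(\eta+\Delta)|P(t)|$.

Since $|P|\le Q$, the second inequality of (4.2) yields

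$$\eta^2\ge\frac\Delta2(\kappa-\nu)-(\eta+\Delta)\nu=\frac\Delta2(\kappa-3\nu)-\eta\nu.$$

We have $3\nu\le9\eta\le\kappa/2$, so $\Delta\le16\eta^2/\kappa\le43\eta^{3/2}$. This bound is trivial if $\Delta\le0$. Finally,

$$e_+=\frac{1-\bar\pi-\bar\pi'}2+\bar\pi'\le\frac32\eta+44\eta^{3/2}\le\Big(\frac32+\frac\alpha2\Big)\eta.$$

Running the algorithm with accuracy parameter $\alpha\eta$ completes the proof. Q.E.D.

## 5 Some Remarks on the Restrictions

The class $F$ allows the two biases to be $(0,0)$ or, in either order, zero and positive. Every other pattern of signs contains the distribution independent problem, even without noise.

To see this, take an arbitrary distribution and a target in $F_0$. Replace each example $x$ by $(x,x_0)=\pm(x,1)$ with a random sign, and consider the two units

$$w_i\cdot x+b_i(1-x_0)>0,\qquad i=1,2,$$

where each bias $b_i$ is zero or very large in absolute value. The new distribution is symmetric, and the labels at $x_0=1$ are the original ones. At $x_0=-1$ all labels are $0$ if some $b_i<0$, and all are $1$ if both $b_i>0$. In either case the new examples can be generated from the old.

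One may also ask whether Theorem 4 could have a fixed polynomial running time for all $\eta<1/2$, as Theorem 5(a) does. A standard argument, starting from the observation of Minsky and Papert (1969) that a quadrant has no polynomial threshold representation, rules this out for the statistical query algorithms of Kearns (1998). Such an algorithm sees only expectations of functions $g(x,y)\in[-1,1]$, each up to a stated tolerance.

**Proposition 6.** *For every integer $k\ge1$ there is an $\eta<1/2$ such that the following holds for large $n$. Under the uniform distribution on $\{-1,1\}^n$, no algorithm making $n^k$ statistical queries of tolerance $n^{-k}$ achieves error below $1/2-n^{-k}$ with probability $2/3$ for all targets in $F_0$ and all Massart noise bounded by $\eta$.*

**Proof.** Let $S(u,v)$ be $1$ if $u,v>0$ and $-1$ otherwise. No nonzero polynomial $r$ has $Sr\ge0$ throughout $(-1,1)^2$ off the axes. Indeed, the multiplicity of the factor $u$ in $r$ would have to be odd, as seen from $v>0$, and even, as seen from $v<0$.

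By compactness there is an odd $q$ such that no nonzero $r$ of degree at most $3k$ has $Sr\ge0$ on the grid $\{(i/q,j/q):\ i,j\text{ odd},\ |i|,|j|\le q\}$. Linear programming duality then gives strictly positive weights on the grid under which $S$ is orthogonal to all polynomials of that degree.

Regard $u$ and $v$ as the averages of two blocks of $q$ uniform signs. Divide the weights by the probabilities of the grid points, multiply by $S$, and rescale. This gives a function $\psi$ with $\beta\le S\psi\le1$ for some $\beta>0$. The conditional expectation of a degree $j$ monomial given $(u,v)$ is a polynomial of degree at most $j$. Hence $\psi$ has no Fourier coefficients of degree at most $3k$. Labels with $E[2y-1\mid x]=\psi(x)$ come from a target in $F_0$ with Massart bound $\eta=(1-\beta)/2$.

Place the $2q$ variables at random coordinates, with random signs. A query $g_0(x)+(2y-1)g_1(x)$ has expectation $Eg_0+\langle g_1,\psi\rangle$, where $|g_1|\le1$. The random signs cancel the cross terms in the Fourier expansion, so

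$$E\langle g_1,\psi\rangle^2\le(2q/n)^{3k+1}.$$

Thus the answer $Eg_0$, which does not depend on the target, is valid except with probability $O(n^{-k-1})$. The same estimate applies to the correlation of the final hypothesis with $\psi$. A union bound finishes the proof. Q.E.D.

## 6 Concluding Remarks

Inversion symmetry alone permits two hidden units to be learned under Massart noise, with error at most about $3/2$ times the bound known for a single unit. The algorithm does not find either hyperplane and never decides which unit is responsible for a negative example. It uses the hyperplanes only in the analysis, to constrain the average label of a regular cell.

Three questions remain open. We do not know whether the factor $3/2$ can be reduced to $1$ in quasipolynomial time. We do not know whether polynomial time suffices for arbitrary Massart noise at a fixed small $\eta$, since Proposition 6 concerns only $\eta$ approaching $1/2$. Finally, nothing here settles Baum's question of learning two half spaces in polynomial time under every distribution.

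## References

Alman, J., Patel, S., and Servedio, R. A. 2026. Learning functions of halfspaces. arXiv:2603.08700.

Baum, E. B. 1990. A polynomial time algorithm that learns two hidden unit nets. *Neural Computation* 2, 510–522.

Beigel, R., Reingold, N., and Spielman, D. 1995. PP is closed under intersection. *J. Comput. Syst. Sci.* 50, 191–202.

Blum, A., Frieze, A., Kannan, R., and Vempala, S. 1998. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* 22, 35–52.

Chen, S., Koehler, F., Moitra, A., and Yau, M. 2020. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. *Proc. NeurIPS*.

Daniely, A. 2016. Complexity theoretic limitations on learning halfspaces. *Proc. STOC*.

Diakonikolas, I., Gouleakis, T., and Tzamos, C. 2019. Distribution-independent PAC learning of halfspaces with Massart noise. *Proc. NeurIPS*.

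Diakonikolas, I., and Kane, D. M. 2022. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *Proc. COLT*.

Diakonikolas, I., Kane, D. M., and Stewart, A. 2018. Learning geometric concepts with nasty noise. *Proc. STOC*.

Diakonikolas, I., Kane, D. M., and Tzamos, C. 2021. Forster decomposition and learning halfspaces with noise. *Proc. NeurIPS*.

Diakonikolas, I., Tzamos, C., and Kane, D. M. 2023. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *Proc. STOC*. Full version, arXiv:2212.03008.

Forster, J. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 612–625.

Hébert-Johnson, U., Kim, M. P., Reingold, O., and Rothblum, G. N. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. *Proc. ICML*.

Kane, D. M., Klivans, A., and Meka, R. 2013. Learning halfspaces under log-concave densities: Polynomial approximations and moment matching. *Proc. COLT*.

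Kearns, M. 1998. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 983–1006.

Klivans, A. R., Long, P. M., and Tang, A. K. 2009. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *Proc. RANDOM*.

Klivans, A. R., and Servedio, R. A. 2008. Learning intersections of halfspaces with a margin. *J. Comput. Syst. Sci.* 74, 35–48.

Lu, S. 2026. Learning intersections of two halfspaces. arXiv:2612.19653.

Mansour, Y., and McAllester, D. 2002. Boosting using branching programs. *J. Comput. Syst. Sci.* 64, 103–112.

Massart, P., and Nédélec, É. 2006. Risk bounds for statistical learning. *Ann. Statist.* 34, 2326–2366.

Minsky, M., and Papert, S. 1969. *Perceptrons*. MIT Press, Cambridge, MA.

Nasser, R., and Tiegel, S. 2022. Optimal SQ lower bounds for learning halfspaces with Massart noise. *Proc. COLT*.

Newman, D. J. 1964. Rational approximation to $|x|$. *Michigan Math. J.* 11, 11–14.

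*Subexponential-time agnostic learning of halfspace compositions.* Preprint, arXiv:2612.42369.

Vapnik, V. N., and Chervonenkis, A. Ya. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 264–280.
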